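# A Short Proof of Support Recovery for Multi-Attribute Differential Graphs with Non-Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tugnait (2025) gave error bounds and a support recovery guarantee for the difference of two multi-attribute Gaussian graphical models, estimated by a D-trace loss with a group lasso, log-sum or SCAD penalty. We give a short, self-contained proof with the same hypotheses, constants and probability. A single inequality comparing the sample and population gradients replaces the perturbation analysis of the inverse sample Hessian. One quantifier has to be corrected. The conclusions hold for the stationary point constructed in the original proof, which for the lasso is the only one. They were also asserted for every stationary point under the non-convex penalties, and we show by example that this is false.

## I. Introduction

The zeros of a Gaussian precision matrix record which pairs of variables are conditionally independent. For two populations with precision matrices $\Omega_x^*$ and $\Omega_y^*$, the support of $\Delta^*=\Omega_y^*-\Omega_x^*$ shows where the dependence changes, and it is called the differential graph. In a multi-attribute model each of $p$ nodes carries $m$ variables, so an edge corresponds to a nonzero $m\times m$ block of $\Delta^*$.

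Tugnait [1] estimates $\Delta^*$ from a quadratic loss with a possibly non-convex block penalty. The main result, [1, Theorem 1], bounds the error and gives exact graph recovery under an irrepresentability condition. Our aim is a simpler proof of that result.

### A. Related Work

The proof in [1] builds on the group lasso analysis of [2], which follows the single-attribute analyses [3]–[5]. It expands the inverse of the restricted sample Hessian and uses four bounds on this inverse and its second-order remainder [1, Lemma 3]. It then transfers irrepresentability from the population to the sample, in [1, Lemma 4] and [2, Eqs. (85)–(101)]. The conditions accumulated along the way are checked in the proof of [2, Theorem 1].

The general theorems in [6] and [7] leave this work to the user. The former assumes irrepresentability of the sample Hessian, and [7, Theorem 1] assumes strict dual feasibility. A later paper on time series [8] analyzes a convex approximation of the objective and does not cover SCAD.

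Like [1], we use the primal-dual witness construction [9], [10]: minimize on the true support, then check the gradient outside it. The idea of inverting only the population Hessian and treating the rest as a remainder comes from Ravikumar et al. [10], who control their remainder with a fixed point theorem. We also recall a similar absorption of the Hessian error from Liu and Luo's analysis of a column-wise quadratic loss [11]. The step from strict dual feasibility to local minimality is as in Lv and Fan [12], and our Theorem 2 adapts the uniqueness argument of Loh and Wainwright [7].

### B. Our Contributions

We measure the estimation error by the population gradient. For a matrix with the correct support, irrepresentability says that this gradient is largest on the support, where stationarity controls it. Inequality (11) compares it with the sample gradient and gives the error bound and dual feasibility together. The proof inverts no random matrix and needs neither a sample irrepresentability condition nor a fixed point theorem. The only result it quotes is a chi-square tail bound.

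The scope of the theorem needs care. Appendix A of [1] studies the minimizer over the true support, but the theorem is worded for an arbitrary stationary point, and [1, Remark 3] confirms that reading. For the lasso the two readings coincide, and we prove both. For log-sum and SCAD we prove the first (Theorem 1) and disprove the second (Proposition 1). Theorem 2 recovers the second within an explicit region, under the additional hypotheses of [1, Theorem 2].

### C. Outline and Notation

Section II defines the estimator, Section III states the theorems, and Section IV gives the counterexample. Appendix A contains the entire proof of Theorem 1. The two supplementary results are proved in Appendix B.

A matrix $A\in\mathbb R^{mp\times mp}$ has $m\times m$ blocks $A_e=A^{(k\ell)}$, indexed by ordered pairs $e=(k,\ell)\in[p]^2$. For $T\subseteq[p]^2$, $A_T$ keeps the blocks in $T$ and sets the others to zero. Put $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and

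$$|A|_\infty=\max_e\|A_e\|_F,\qquad |A|_1=\sum_e\|A_e\|_F .$$

In the notation of [1], $|A|_\infty=\|\mathcal C(A)\|_\infty$ and $\|A\|_F=\|\mathcal C(A)\|_F$. Block multiplication gives

$$|AUB|_\infty\le |A|_\infty\,|U|_1\,|B|_\infty . \tag{1}$$

## II. Penalized D-Trace Loss

We observe $n_x$ i.i.d. vectors from $N(0,\Sigma_x^*)$ and, independently, $n_y$ from $N(0,\Sigma_y^*)$. The matrices $\Sigma_x^*=(\Omega_x^*)^{-1}$ and $\Sigma_y^*=(\Omega_y^*)^{-1}$ are positive definite of order $mp$, with $p\ge2$. Let $n=\min(n_x,n_y)$ and $\hat\Sigma_x=n_x^{-1}\sum_t x(t)x(t)^\top$, and define $\hat\Sigma_y$ likewise. The self-adjoint operators

$$\Gamma^*U=\Sigma_x^*U\Sigma_y^*,\qquad \hat\Gamma U=\hat\Sigma_xU\hat\Sigma_y$$

are positive definite and positive semidefinite, respectively, and $\Gamma^*\Delta^*=\Sigma_x^*-\Sigma_y^*$. The loss and its penalized version are

$$L(\Delta)=\tfrac12\langle\Delta,\hat\Gamma\Delta\rangle-\langle\Delta,\hat\Sigma_x-\hat\Sigma_y\rangle,\qquad L_\lambda(\Delta)=L(\Delta)+\sum_e\rho_\lambda(\|\Delta_e\|_F).$$

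For $u\ge0$, the penalty is one of the following.

- *Lasso:* $\rho_\lambda(u)=\lambda u$.
- *Log-sum* [13]: $\rho_\lambda(u)=\lambda\epsilon\ln(1+u/\epsilon)$, with $\epsilon>0$.
- *SCAD* [14]: $\rho_\lambda(0)=0$ and $\rho_\lambda'(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$, with $a>2$.

Each satisfies $\rho_\lambda(0)=0$, $0\le\rho_\lambda'\le\lambda$ and $\rho_\lambda'(0+)=\lambda$. A matrix $\Delta$ is *stationary*, that is, $0\in\partial L_\lambda(\Delta)$, when for every $e$

$$\begin{cases}\nabla L(\Delta)_e=-\rho_\lambda'(\|\Delta_e\|_F)\,\Delta_e/\|\Delta_e\|_F&\text{if }\Delta_e\ne0,\\ \|\nabla L(\Delta)_e\|_F\le\lambda&\text{if }\Delta_e=0.\end{cases} \tag{2}$$

In both cases $\|\nabla L(\Delta)_e\|_F\le\lambda$.

## III. Theoretical Analysis

Let $S=\{e:\Delta_e^*\ne0\}$, $s=|S|$ and $\mathcal V=\{U:U_{S^c}=0\}$. When blocks are vectorized, $\Gamma^*$ becomes the Tracy–Singh product used in [1], with $m^2\times m^2$ blocks $\Gamma^*_{(k,\ell),(i,j)}=\Sigma_y^{*(\ell j)}\otimes\Sigma_x^{*(ki)}$. Define

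$$\kappa=\max_{e\in S}\sum_{f\in S}\big\|[(\Gamma^*_{S,S})^{-1}]_{e,f}\big\|_F,\qquad \alpha=1-\max_{e\notin S}\sum_{f\in S}\big\|[\Gamma^*_{e,S}(\Gamma^*_{S,S})^{-1}]_f\big\|_F .$$

The *irrepresentability condition* is $0<\alpha<1$.

Let $M=\max\{|\Sigma_x^*|_\infty,|\Sigma_y^*|_\infty\}$. Over the two covariance matrices, let $\bar\sigma$ be the largest diagonal entry and $M_\Sigma$ the largest block row sum $\sum_\ell\|\Sigma^{*(k\ell)}\|_F$. For $\tau>2$, the remaining constants of [1] are

$$C_0=40m\bar\sigma\sqrt{2\Big(\tau+\frac{\ln(4m^2)}{\ln p}\Big)},\qquad \bar C_\alpha=\frac{1-\alpha}{2(2M+1)-2\alpha M},$$

$$C_{M\kappa}=\tfrac32\big(1+\kappa\min\{sM^2,M_\Sigma^2\}\big).$$

We abbreviate

$$r_n=C_0\sqrt{\frac{\ln p}{n}},\qquad K=\frac{3s\kappa MC_{M\kappa}}{\alpha\bar C_\alpha},\qquad B_n=3\kappa\lambda+9s\kappa^2M^2r_n .$$

In this notation, the tuning parameter and the sample size condition of [1, Theorem 1] read

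$$\lambda=\max\Big\{\frac8\alpha,K\Big\}r_n,\qquad r_n<\min\Big\{M,\,1,\,\frac1{9Ms\kappa},\,\frac1K\Big\}, \tag{3}$$

and $B_n$ is its error bound $(C_{b1}+C_{b2})C_0\sqrt{\ln p/n}$. All model parameters may depend on $n$.

**Theorem 1.** *Assume $0<\alpha<1$ and (3). With probability greater than $1-2/p^{\tau-2}$, for each of the three penalties, $L_\lambda$ has a stationary point $\hat\Delta$ that is a local minimizer and satisfies:*

- *(i) $|\hat\Delta-\Delta^*|_\infty\le\frac54\kappa\lambda\le B_n$.*
- *(ii) $\hat\Delta_{S^c}=0$.*
- *(iii) $\|\hat\Delta-\Delta^*\|_F\le\sqrt s\,|\hat\Delta-\Delta^*|_\infty$.*
- *(iv) If $\min_{e\in S}\|\Delta^*_e\|_F\ge2B_n$, then $\hat\Delta$ and $\Delta^*$ have the same graph.*

*Any minimizer of $L_\lambda$ over $\mathcal V$ can serve as $\hat\Delta$, and (i)–(iv) hold at every stationary point in $\mathcal V$. For the lasso, $\hat\Delta$ is the only stationary point of $L_\lambda$.*

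Theorem 1 is proved in Appendix A. Since (ii) says that $\hat\Delta\in\mathcal V$, no larger class of stationary points can satisfy the conclusions.

*Remark 1 (Convergence rate).* The proof remains valid if $K$ in (3) is replaced by the smaller number $K_0=9(2M+1)Ms\kappa/\alpha$. For bounded $m,\tau,M,\kappa$ and $1/\alpha$, this gives $\|\hat\Delta-\Delta^*\|_F=O(s^{3/2}\sqrt{\ln p/n})$ with no condition on $M_\Sigma$. When $M_\Sigma$ is unbounded, [1, Remark 1] has $s^{5/2}$ in place of $s^{3/2}$.

*Remark 2 (Computation).* The local linear approximation [15] used in [1, Algorithm 1] minimizes $L(\Delta)+\sum_e\lambda_e\|\Delta_e\|_F$, where $\lambda_e=\rho_\lambda'(\|\bar\Delta_e\|_F)$ and $\bar\Delta$ is the previous estimate. If $\bar\Delta\in\mathcal V$, then $0\le\lambda_e\le\lambda$ on $S$ and $\lambda_e=\lambda$ off $S$. The proof for the lasso uses only these properties of the weights, so the new minimizer is unique and satisfies (i)–(iv). By induction, on the same event, every exactly solved step started from the lasso satisfies (i)–(iv). See [16] for related guarantees for this initialization.

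Let $\mu$ equal $0$, $\lambda/\epsilon$ and $1/(a-1)$ for lasso, log-sum and SCAD, respectively, so that $\rho_\lambda(u)+\mu u^2/2$ is convex. Let $\phi$ be the product of the smallest eigenvalues of $\Sigma_x^*$ and $\Sigma_y^*$. The additional hypotheses below are those of [1, Theorem 2].

**Theorem 2.** *Suppose also that $r_n<\phi/(192Ms)$ and $\mu<\frac{63}{64}\phi$. On the event of Theorem 1, $\hat\Delta$ is the only stationary point $\Delta$ with $|\Delta_{S^c}|_1\le R:=7(2M+1)s\kappa$.*

Theorem 2 is proved in Appendix B. By (6) below, $|\Delta^*|_1\le2Ms\kappa$, so $R>7|\Delta^*|_1$.

*Remark 3.* For the non-convex penalties, a global minimizer need not exist. If $n_x<mp$, choose $v\ne0$ in the kernel of $\hat\Sigma_x$. Almost surely $v^\top\hat\Sigma_yv>0$, and $L(-tvv^\top)=-t\,v^\top\hat\Sigma_yv$. The penalty grows only as $O(\ln t)$, so $L_\lambda$ is unbounded below.

## IV. A Counterexample

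Take $m=1$ and $p=\tau=3$. Let $J$ be the $3\times3$ all-ones matrix and $\mathbf e_1=(1,0,0)^\top$. For $t>0$, set

$$\Omega_x^*=I+tJ,\qquad \Omega_y^*=\Omega_x^*+\mathbf e_1\mathbf e_1^\top . \tag{4}$$

As $t$ grows, both covariance matrices become nearly singular, but the constants in (3) do not detect this.

**Proposition 1.** *For each $a>2$ there are $t$ and $n_x=n_y$ such that model (4) satisfies the hypotheses of Theorem 1 and:*

- *(a) For SCAD, with probability at least $0.9$, a strict local minimizer of $L_\lambda$ violates both (i) and (ii), with error greater than $B_n$.*
- *(b) For log-sum with any sufficiently small $\epsilon$, with probability at least $0.9$, global minimizers exist and all of them violate (i) and (ii), with error greater than $B_n$.*

The proof is in Appendix B. Here $1-2/p^{\tau-2}=1/3$, so the assertion for every stationary point fails for both penalties.

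## V. Conclusions

The guarantees of [1, Theorem 1] follow from one comparison of the sample and population gradients over matrices with the true support. They hold for the lasso solution, for a local minimizer under each non-convex penalty, and for the local linear approximation started from the lasso. An extension to arbitrary stationary points requires further assumptions.

## Appendix A: Technical Lemmas and Proof of Theorem 1

Assume the hypotheses of Theorem 1 and put $\delta=r_n/10$. The first lemma is the usual polarization argument, as in [10].

**Lemma 1.** *With probability greater than $1-2/p^{\tau-2}$,*

$$|\hat\Sigma_x-\Sigma_x^*|_\infty\le\delta\quad\text{and}\quad|\hat\Sigma_y-\Sigma_y^*|_\infty\le\delta. \tag{5}$$

*Proof.* We use the bound $P(|\chi_N^2/N-1|\ge t)\le2\exp(-Nt^2/8)$ for $0<t<1$ [17, Example 2.11]. Take $t=\delta/(m\bar\sigma)$. Then $t<1$ because $\delta<M\le m\bar\sigma$, and $nt^2/8=4\ln(4m^2p^\tau)$.

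Write $4x_ix_j=(x_i+x_j)^2-(x_i-x_j)^2$. The variances of the Gaussian variables $x_i\pm x_j$ sum to at most $4\bar\sigma$, and the same holds for $y$. Hence a given entry of either sample covariance has error above $t\bar\sigma=\delta/m$ with probability at most $4\exp(-nt^2/8)<1/(m^2p^\tau)$. A union bound over the $2m^2p^2$ entries gives (5). ∎

**Lemma 2.** *Suppose (5) holds. Then $L$ is strictly convex on $\mathcal V$, and every $\Delta\in\mathcal V$ with $|\nabla L(\Delta)_S|_\infty\le\lambda$ satisfies*

$$|\Delta-\Delta^*|_\infty\le\tfrac54\kappa\lambda,\qquad |\nabla L(\Delta)_{S^c}|_\infty\le(1-\tfrac\alpha2)\lambda .$$

*Proof.* For $U\in\mathcal V$ we have $U_S=(\Gamma^*_{S,S})^{-1}(\Gamma^*U)_S$ and $(\Gamma^*U)_e=\Gamma^*_{e,S}U_S$. The definitions of $\kappa$ and $\alpha$ therefore give

$$|U|_\infty\le\kappa|\Gamma^*U|_\infty,\qquad |(\Gamma^*U)_{S^c}|_\infty\le(1-\alpha)|(\Gamma^*U)_S|_\infty . \tag{6}$$

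Since $C_{M\kappa}\ge\frac32$ and $\bar C_\alpha\le1/(2(2M+1))$, we have $K\ge9(2M+1)Ms\kappa/\alpha$. By (3), $Kr_n\le\min\{1,\lambda\}$ and $r_n\le\alpha\lambda/8$. Thus

$$q:=3M\delta s\kappa\le\frac{\alpha\min\{1,\lambda\}}{30(2M+1)},\qquad 2\delta\le\frac{\alpha\lambda}{40}. \tag{7}$$

By (1), (5) and $\delta<M$, every matrix $U$ satisfies

$$|(\hat\Gamma-\Gamma^*)U|_\infty\le(2M\delta+\delta^2)|U|_1\le3M\delta|U|_1 . \tag{8}$$

On $\mathcal V$, (6) gives $|U|_1\le s\kappa|\Gamma^*U|_\infty$, so

$$|(\hat\Gamma-\Gamma^*)U|_\infty\le q\,|\Gamma^*U|_\infty\qquad(U\in\mathcal V). \tag{9}$$

As $q<1$, no nonzero $U\in\mathcal V$ lies in the kernel of $\hat\Gamma$. Since $\hat\Gamma$ is positive semidefinite, $\langle U,\hat\Gamma U\rangle>0$ for all such $U$. This proves strict convexity.

For $\Delta\in\mathcal V$, consider the sample and population gradients

$$g=\hat\Gamma\Delta-(\hat\Sigma_x-\hat\Sigma_y),\qquad g^*=\Gamma^*\Delta-(\Sigma_x^*-\Sigma_y^*)=\Gamma^*(\Delta-\Delta^*). \tag{10}$$

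We have $|\Gamma^*\Delta|_\infty\le|g^*|_\infty+2M$. Hence (5), (9) and (7) give the key inequality

$$w:=|g-g^*|_\infty\le q\big(|g^*|_\infty+2M\big)+2\delta\le\frac\alpha9\big(|g^*|_\infty+\lambda\big). \tag{11}$$

Now suppose $|g_S|_\infty\le\lambda$. By (6) with $U=\Delta-\Delta^*$, the maximum block norm of $g^*$ is attained on $S$, so $|g^*|_\infty\le\lambda+w$. Then (11) gives $9w\le2\alpha\lambda+w$, that is, $w\le\alpha\lambda/4$. Applying (6) again,

$$|\Delta-\Delta^*|_\infty\le\kappa(\lambda+w)\le\tfrac54\kappa\lambda,$$

$$|g_{S^c}|_\infty\le(1-\alpha)(\lambda+w)+w\le(1-\tfrac\alpha2)\lambda . \qquad ∎$$

**Proof of Theorem 1.** Work on the event (5). Any stationary point in $\mathcal V$ satisfies the hypothesis of Lemma 2, which gives (i). Part (ii) is membership of $\mathcal V$. Part (iii) holds because the error has at most $s$ nonzero blocks. Under the condition in (iv), part (i) keeps every block in $S$ nonzero, so the two graphs agree.

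It remains to produce such a point. On $\mathcal V$, $L$ is a strictly convex quadratic and $L_\lambda\ge L$, so $L_\lambda$ attains its minimum over $\mathcal V$. Let $\hat\Delta$ be any minimizer. Its first-order conditions are (2) for $e\in S$. Lemma 2 then gives $|\nabla L(\hat\Delta)_{S^c}|_\infty\le(1-\frac\alpha2)\lambda$, which implies (2) for $e\notin S$. Thus $\hat\Delta$ is stationary.

For any $\Delta$, convexity of $L$ gives

$$L_\lambda(\Delta)\ge L_\lambda(\Delta_S)+\sum_{e\notin S}\Big(\rho_\lambda(\|\Delta_e\|_F)-\|\nabla L(\Delta_S)_e\|_F\,\|\Delta_e\|_F\Big).$$

The first term is at least $L_\lambda(\hat\Delta)$. For $\Delta$ near $\hat\Delta$, each summand with $\Delta_e\ne0$ is positive, because $\rho_\lambda(u)/u\to\lambda$ as $u\downarrow0$ while the gradient norms stay below $(1-\frac\alpha4)\lambda$. So $\hat\Delta$ is a local minimizer.

For the lasso, the minimizer over $\mathcal V$ is unique by strict convexity, so this local minimum is strict. A convex function with a strict local minimizer has no other stationary point. ∎

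## Appendix B: Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Work on the event (5). Let $\Delta$ be stationary, put $U=\Delta-\hat\Delta$, and suppose $b:=|U_{S^c}|_1\le R$. By (8) and $|U|_1^2\le2s\|U\|_F^2+2b^2$,

$$\langle U,\hat\Gamma U\rangle\ge(\phi-6M\delta s)\|U\|_F^2-6M\delta b^2\ge\tfrac{63}{64}\phi\|U\|_F^2-\tfrac12\alpha\lambda b . \tag{12}$$

The last step uses $6M\delta s<\phi/320$ and $6M\delta R=14(2M+1)q\le\alpha\lambda/2$, the latter by (7).

For an upper bound, note that $\hat\Gamma U=\nabla L(\Delta)-\nabla L(\hat\Delta)$. By (2), $\mu\Delta_e-\nabla L(\Delta)_e$ is a subgradient at $\Delta_e$ of the convex function $X\mapsto\rho_\lambda(\|X\|_F)+\frac\mu2\|X\|_F^2$, and likewise for $\hat\Delta$. Monotonicity of subgradients gives

$$\langle U_e,(\hat\Gamma U)_e\rangle\le\mu\|U_e\|_F^2\qquad(e\in S).$$

For $e\notin S$ we have $U_e=\Delta_e$. Put $u=\|U_e\|_F$. Then (2), Lemma 2 and $\rho_\lambda'(u)\ge\lambda-\mu u$ give

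$$\langle U_e,(\hat\Gamma U)_e\rangle\le-\rho_\lambda'(u)u+(1-\tfrac\alpha2)\lambda u\le\mu u^2-\tfrac12\alpha\lambda u .$$

Summing over $e$ yields $\langle U,\hat\Gamma U\rangle\le\mu\|U\|_F^2-\frac12\alpha\lambda b$. Together with (12) and $\mu<\frac{63}{64}\phi$, this forces $U=0$. ∎

**Proof of Proposition 1.** In model (4), $S=\{(1,1)\}$ and $|\Delta^*|_\infty=1$. By the Sherman–Morrison formula, as $t\to\infty$,

$$\Sigma_x^*=I-\frac{t}{1+3t}J\to I-\frac13J,$$

and $\Sigma_y^*$ also converges. Their first columns tend to $(2,-1,-1)^\top/3$ and $(2,-1,-1)^\top/5$. Since $\Gamma^*_{(k,\ell),(1,1)}=[\Sigma_x^*]_{k1}[\Sigma_y^*]_{\ell1}$, we get $\kappa\to15/4$ and $\alpha\to1/2$. The constants $M,M_\Sigma,C_0$ and $K$ then have finite positive limits. We can therefore fix $n_x=n_y=n\ge3$ so that (3) holds for all large $t$, with $\lambda$ and $B_n$ bounded in $t$.

Realize the sample covariances as $\hat\Sigma_z=(\Omega_z^*)^{-1/2}W_z(\Omega_z^*)^{-1/2}$ for $z\in\{x,y\}$. Here $W_x,W_y$ are independent sample covariances of $n$ standard Gaussian vectors and do not depend on $t$. They are almost surely invertible, so $L$ is strongly convex, with minimizer $D=\hat\Sigma_y^{-1}-\hat\Sigma_x^{-1}$. Since $(\Omega_z^*/t)^{1/2}\to J/\sqrt3$,

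$$D/t\to\xi J,\qquad \xi=\tfrac13\,\mathbf 1^\top(W_y^{-1}-W_x^{-1})\mathbf 1 ,$$

where $\mathbf 1=(1,1,1)^\top$. The variable $\xi$ is a difference of independent variables with densities, so it is almost surely nonzero. Fix $t$ so large that, with probability at least $0.95$, every entry of $D$ exceeds $\max\{a\lambda,1+B_n\}$ in absolute value. On that event, all matrices near $D$ have full support and error greater than $B_n$.

(a) On this event the SCAD penalty is constant near $D$, so $D$ is a strict local minimizer of $L_\lambda$.

(b) Global minimizers exist because $L_\lambda\ge L$ and $L$ is strongly convex. Each minimizer $\Delta_\epsilon$ satisfies

$$0\le L(\Delta_\epsilon)-L(D)\le\sum_e\lambda\epsilon\ln(1+|D_e|/\epsilon),$$

and the right side tends to $0$ as $\epsilon\downarrow0$. By strong convexity, $\sup\|\Delta_\epsilon-D\|_F\to0$ almost surely, where the supremum is over all global minimizers. Hence (b) holds with probability at least $0.9$ for all small $\epsilon$. The hypotheses of Theorem 1 do not involve $\epsilon$, so they remain satisfied. ∎
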